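# A Sharp Replication Threshold for Gradient-Based Adaptive Stochastic Search with Common Random Numbers and Exponential Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based adaptive stochastic search for simulation optimization (GASSO) is analyzed with growing sample sizes, but it is run with a fixed number $N$ of candidates, a fixed number $M$ of replications, and common random numbers. We ask when it then finds the exact optimum. We use the shape function $e^{\lambda y}$, Gaussian sampling with the exact Fisher matrix, and clipping and restarts in place of projection. Suppose that the objective is $a$-strongly concave, the simulation is smooth, and its gradient is $\tau$-Lipschitz in a Gaussian input. If $M>\lambda\tau^2/a$, and the restart radius and $N$ are large but fixed, the sampling distribution converges almost surely to the point mass at the optimum. This threshold is sharp and independent of the dimension. Without concavity, we find the exact local threshold for every $N\ge2$. With full covariance, centered weights, and a small constant stepsize, the optimality gap above the threshold has the optimal order $1/k$ in probability. In contrast, selecting an elite minority prevents collapse for every $M$ when the sample gradient has a density. The limiting ODE of two-timescale GASSO can have an arbitrarily large bias.

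**Keywords:** simulation optimization • model-based optimization • common random numbers • stochastic approximation

## 1. Introduction

Model-based methods for simulation optimization draw candidate solutions from a sampling distribution, simulate them, and move the distribution toward those that performed well. A candidate's weight is a nonlinear function of its estimated performance, so simulation noise biases the update. The usual remedy is to let the number of replications grow, as in Hu et al. (2008).

Zhou and Bhatnagar (2018) use this remedy for GASSO and its two-timescale variant GASSO-2T, both of which extend the method of Zhou and Hu (2014). Their analysis requires $M_k\to\infty$ replications and, for GASSO, $N_k\to\infty$ candidates. It leads to the same ordinary differential equation (ODE) for both algorithms, and it identifies a limit with a local optimum if the limiting distribution is degenerate. Their experiments, however, fix $M=10$ and use common random numbers (CRN) within each iteration. The two algorithms also normalize their weights differently: GASSO divides by the current batch total, and GASSO-2T by a running average.

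This raises a question: *with CRN and a fixed budget per iteration, does either algorithm concentrate on the true optimum?* The answer depends on the normalization, the shape function, and a threshold for $M$. For smooth simulations with Gaussian input, and the safeguarded Gaussian form of GASSO in Section 3, we prove the following.

1. With exponential weights and a strongly concave objective, $M>\lambda\tau^2/a$ gives almost sure convergence for a large restart radius and every large fixed $N$. No smaller constant works (Theorem 1).
2. At a nondegenerate local maximum, the exact threshold for each $N\ge2$ is $(1-2/N)\lambda$ times a ratio of gradient variance to curvature (Theorem 2).
3. Above the threshold, a centered full-covariance version with small constant stepsize attains the rate $1/k$. None of its settings changes with time (Theorem 3).
4. Exact convergence can fail for every $M$ under elite selection. It can also fail above the threshold for the ODE of GASSO-2T (Propositions 2 and 3).

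The closest work is that of Andrieu et al. (2024, 2025), who use exponential weights with one shared noise draw per iteration. Their theory covers nonconvex and even discontinuous objectives. It prescribes an isotropic variance that tends to zero and assumes exact integrals, and it leaves the self-normalized Monte Carlo algorithm open. We treat that estimator with a fixed sample size and let the algorithm learn its covariance, which is what creates the threshold. Kiatsupaibul et al. (2018) avoid replications differently, by averaging over shrinking balls. Stochastic approximation with CRN attains the canonical rate using prescribed decreasing sequences (L'Ecuyer and Yin 1998, Kleinman et al. 1999).

Several ingredients come from other fields. Our potential function is the one underlying rate-distortion computation (Blahut 1972). For quadratic objectives and infinite populations, its phase transition is known in evolutionary bet-hedging (Bull 1987) and deterministic annealing (Rose et al. 1990). Our bound on the potential uses the central condition (van Erven et al. 2015), and Lemma 3 is related to generalization bounds for Gibbs distributions (Xu and Raginsky 2017). To our knowledge, the sharp global threshold for nonquadratic problems and the results for fixed $N$ are new.

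Section 2 explains the mechanism and studies the mean update. Section 3 gives the algorithm, Section 4 states the convergence results, and Section 5 proves them. Section 6 treats elite selection and GASSO-2T, and Section 7 concludes.

## 2. Main Idea and Algorithm Development

The problem is to maximize $H(x)=E[h(x,\xi)]$ over $x\in\mathbb R^n$. We write $\|\cdot\|$ for the operator norm.

**Assumption 1.** *The input $\xi$ is a standard Gaussian vector, $h$ is twice continuously differentiable, $E|h(0,\xi)|<\infty$, and $H$ is bounded above. Moreover, $\|\nabla_x^2h\|\le L$ and $\|\nabla_\xi\nabla_xh\|\le\tau$ everywhere.*

The algorithm observes only values of $h$. Under CRN, all candidates in an iteration share the independent inputs $\omega=(\xi^1,\dots,\xi^M)$. We use the shape function $S(y)=e^{\lambda y}$ with $\lambda>0$. Zhou and Bhatnagar (2018, Section 3) list this choice with $\lambda=1$. Put

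$$F(x)=\frac\lambda M\sum_{j=1}^Mh(x,\xi^j),\qquad \bar F=\lambda H,\qquad \ell=\lambda L,\qquad s=\frac{\lambda\tau}{\sqrt M}.$$

Then $\|\nabla^2_xF\|\le\ell$ and $\|\nabla_\omega\nabla_xF\|\le s$.

### 2.1. Main Idea

Let $f$ be the sampling density. GASSO normalizes separately for each $\omega$, whereas GASSO-2T averages its normalizer over many values of $\omega$. For large $N$, their mean updates therefore ascend two different functions:

$$J=E_\omega\ln\int e^{F(x)}f(x)\,dx,\qquad J^{\rm 2T}=\ln E_\omega\int e^{F(x)}f(x)\,dx. \tag{1}$$

At a point mass $x$, the first equals $\lambda H(x)$ for every $M$. The second equals the risk-seeking criterion $\ln E e^{F(x)}$. So GASSO has the right objective if its distribution collapses.

Collapse is not automatic, because $J$ is concave in $f$ and rewards hedging against $\omega$. Consider

$$h(x,\xi)=-\tfrac a2|x|^2+\tau\,\xi\cdot x. \tag{2}$$

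The maximizer $\hat x$ of $F$ has law $\mathcal N(0,\tau^2I/(a^2M))$. For $f=\mathcal N(\mu,\Sigma)$, the function $J$ is, up to a constant, the expected log density of $\mathcal N(\mu,\Sigma+I/(\lambda a))$ at $\hat x$. It is maximized by

$$\mu=0,\qquad \Sigma=\Big(\frac{\tau^2}{a^2M}-\frac1{\lambda a}\Big)_+I.$$

This is the reverse water-filling formula of rate-distortion theory, and it vanishes exactly when $M\ge\lambda\tau^2/a$. We will show that (2) is the worst case among strongly concave problems.

### 2.2. Formal Development

Let $\mathcal S$ be the space of all symmetric matrices (the *full* family) or of all diagonal matrices (the *independent* family). Let $\Pi$ be the orthogonal projection onto $\mathcal S$. We sample from $\mathcal N(\mu,\Sigma)$ with $0\prec\Sigma\in\mathcal S$, and write

$$B=\Sigma^{1/2},\qquad t=\operatorname{tr}\Sigma,\qquad p=\operatorname{tr}\Sigma^{-1},\qquad \eta=|B\nabla\bar F(\mu)|+t.$$

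Give $\mathbb R^n\times\mathcal S$ the inner product $(v,W)\cdot(v',W')=v\cdot v'+\frac12\operatorname{tr}WW'$. In the coordinates $x=\mu+Bz$, the sufficient statistic

$$\psi(z)=\big(z,\ \Pi(zz^T-I)\big)$$

has mean zero and identity covariance.

Let $Z,Z_1,Z_2,\dots$ be independent standard Gaussian vectors. Set $x_i=\mu+BZ_i$ and $w_i=e^{F(x_i)}/\sum_{j\le N}e^{F(x_j)}$. Define

$$\langle\phi\rangle_N=\sum_{i\le N}w_i\phi(Z_i),\qquad \langle\phi\rangle_\infty=\frac{E_Z[\phi(Z)e^{F(\mu+BZ)}]}{E_Z[e^{F(\mu+BZ)}]}.$$

Let $\operatorname{av}_N$ denote the unweighted average, with $\operatorname{av}_\infty=E_Z$. The mean update is $\Psi_N=(u_N,U_N)=E\langle\psi\rangle_N$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**Proposition 1.** *Under Assumption 1, the following hold on every bounded set of $(\mu,\Sigma)$.*

(i) *$|\Psi_N-(1-1/N)(B\nabla\bar F(\mu),0)|\le Ct$ for $2\le N\le\infty$.*

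(ii) *$|\Psi_N-\Psi_\infty|\le\epsilon_N\eta$, where $\epsilon_N\to0$.*

(iii) *For finite $N$, we have $u_N=Bm_N$ and $U_N=BK_NB$. Here $m_N=(1-1/N)\nabla\bar F(\mu)+O(\sqrt t)$, the matrix $K_N$ is continuous in $(\mu,B)$, and*

$$K_N(\mu,0)=\Big(1-\frac1N\Big)\Pi\Big(\nabla^2\bar F(\mu)+\Big(1-\frac2N\Big)E[\nabla F(\mu)\nabla F(\mu)^T]\Big).$$

(iv) *For $r\ge1$, $E|\langle\psi\rangle_N|^r\le C_r$ and $E|\langle\psi\rangle_N-\operatorname{av}_N\psi|^r\le C_rt^{r/2}$. Also, $J=E\ln E_Ze^{F(\mu+BZ)}$ is twice continuously differentiable in $(\mu,B)\in\mathbb R^n\times\mathbb R^{n\times n}$.*

By (ii), the bias of self-normalization is small *relative to* $\eta$, even when $\Sigma$ is nearly singular. This is why a fixed $N$ will suffice.

**Proof.** Let $\Lambda=1+|\omega|$. Since $\nabla F(x)$ is $s$-Lipschitz in $\omega$, we have $|\nabla F(x)-\nabla\bar F(x)|\le C\Lambda$ for all $x$. For bounded $(\mu,B)$, it follows that $|\nabla F(\mu+Bz)|\le C(\Lambda+|z|)$ and

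$$-C(\Lambda^2+|z|^2)\le F(\mu+Bz)-F(\mu)\le C\Lambda(1+|z|).$$

The upper bound uses that $\bar F$ is bounded above. Jensen's inequality in the denominator gives

$$\langle e^{|z|^2/8}\rangle_N\le\exp\big(C\Lambda^2+C\operatorname{av}_N|z|^2\big)\operatorname{av}_Ne^{|z|^2/4}.$$

Apply Jensen's inequality again, to the concave function $y\mapsto\ln^r(e^r+y)$, to get

$$\langle|z|^{2r}\rangle_N\le C_r\big(\Lambda^{2r}+\operatorname{av}_N|z|^{2r}+\operatorname{av}_Ne^{|z|^2/4}\big).$$

Hence, for every $r\ge1$,

$$\sup_{N\le\infty}E\sup_{\mu,B}\big\langle(\Lambda+|z|)^r\big\rangle_N<\infty. \tag{3}$$

A derivative $\partial$ with respect to $(\mu,B)$ obeys

$$\partial\langle\phi\rangle_N=\langle\partial\phi\rangle_N+\langle\phi\,\partial F\rangle_N-\langle\phi\rangle_N\langle\partial F\rangle_N.$$

So $\langle\psi\rangle_N$ and its first two derivatives are fixed polynomials in weighted averages. The averaged functions are continuous in $(\mu,B)$ and bounded by powers of $C(\Lambda+|z|)$. The same holds for the first two derivatives of $\ln E_Ze^F$. By (3), these derivatives have all moments and may be exchanged with $E$. This proves (iv), because $\langle\psi\rangle_N=\operatorname{av}_N\psi$ at $B=0$.

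For each $\omega$, the uniform strong law of large numbers makes these weighted averages converge as $N\to\infty$, uniformly on compact sets of $(\mu,B)$. Bound (3) gives uniform integrability. Thus $\Psi_N\to\Psi_\infty$ uniformly, together with two derivatives. At $B=0$ we have $\Psi_N=0$, and the derivative in the direction $D$ is $(1-1/N)(D^T\nabla\bar F(\mu),0)$. Taylor's theorem in $B$, applied to $\Psi_N$ and to $\Psi_N-\Psi_\infty$, proves (i) and (ii).

Gaussian integration by parts in each $Z_i$ gives the factorizations in (iii), with

$$m_N=E\sum_iw_i(1-w_i)\nabla F(x_i),$$

$$K_N=\Pi\,E\sum_iw_i(1-w_i)\big[\nabla^2F(x_i)+(1-2w_i)\nabla F(x_i)\nabla F(x_i)^T\big].$$

The first has a bounded derivative in $B$, and the second is continuous by dominated convergence. Finally, $w_i=1/N$ at $B=0$. □

## 3. Algorithm: GASSO with Common Random Numbers

The GASSO step is $\theta_+=\theta+\alpha\operatorname{Cov}[T]^{-1}(\sum_iw_iT(x_i)-E[T])$. The resulting distribution is unchanged by an invertible affine change of the sufficient statistic $T$. With $T=\psi$, the step adds $v\cdot z+\frac12z^TWz$ to the log density, where $(v,W)=\alpha\langle\psi\rangle_N$. This gives the following form.

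**Algorithm 1**

1. *Initialization*: choose $N\ge2$, $M\ge1$, $b\in\{0,1\}$, and a restart radius $R$. Choose $(\mu_0,\Sigma_0)$ in $\mathcal D=\{|\mu|^2+\operatorname{tr}\Sigma\le R\}$.
2. *Sampling*: at $(\mu,\Sigma)=(\mu_k,\Sigma_k)$, draw fresh $Z_1,\dots,Z_N$ and one fresh $\omega$. Evaluate $F(x_1),\dots,F(x_N)$.
3. *Estimation*: set $\hat\Psi=\sum_i(w_i-b/N)\psi(Z_i)$ and $(v,W)=\alpha_k\hat\Psi/\max\{1,2\alpha_k|\hat\Psi|\}$.
4. *Updating*: form the proposal
$$\mu_+=\mu+B(I-W)^{-1}v,\qquad\Sigma_+=B(I-W)^{-1}B. \tag{4}$$
If it lies in $\mathcal D$, it is the next iterate. Otherwise *restart*: the next iterate is $(\mu_0,\Sigma_0)$, and the counter $k$ is not reset.

**Assumption 2.** *The stepsizes are deterministic and lie in $(0,1]$. In the **plain version**, $b=0$, $\sum\alpha_k=\infty$, and $\sum\alpha_k^2<\infty$. In the **centered version**, $b=1$ and $\alpha_k\equiv\alpha$.*

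Apart from its fixed sample sizes, the plain version differs from the original GASSO in two ways. It uses the exact Fisher matrix, which is explicit for Gaussians, instead of a regularized estimate. It also uses clipping and restarts instead of projection, because a compact set of natural parameters excludes point masses. Clipping ensures $\|W\|\le2^{-1/2}$, so $\Sigma_+\succ0$.

Centering is the usual baseline for score-function estimators (Williams 1992). In both versions, $E\hat\Psi=\Psi_N$.

## 4. Main Convergence Results

Assumptions 1 and 2 are in force in Sections 4 and 5. Unless stated otherwise, the results hold for both sampling families.

**Theorem 1 (global threshold).** *Let $H$ be $a$-strongly concave with maximizer $x^*$, and fix $(\mu_0,\Sigma_0)$.*

(i) *Suppose $M>\lambda\tau^2/a$. For every sufficiently large $R$ there is an $N_0$ such that, for each fixed $N\ge N_0$, the plain version restarts finitely often and $(\mu_k,\Sigma_k)\to(x^*,0)$ w.p.1. The same holds for the centered version if $\alpha$ is sufficiently small.*

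(ii) *Suppose $M<\lambda\tau^2/a$, and let $N$ be large enough that $M<(1-2/N)\lambda\tau^2/a$. On problem (2), for every $R$, both versions converge to $(x^*,0)$ with probability zero.*

**Remark 1.** The threshold involves neither $n$ nor $L$. The constant $N_0$ and the bound on $\alpha$ are not explicit and may depend on the whole problem. We do not treat the case of equality.

Now drop concavity. Let $x^*$ satisfy $\nabla H(x^*)=0$, $A=-\nabla^2H(x^*)\succ0$, and $|x^*|^2<R$. Define

$$\Gamma=\operatorname{Cov}[\nabla_xh(x^*,\xi)],\qquad G=\Pi\Big(A-\Big(1-\frac2N\Big)\frac\lambda M\Gamma\Big),$$

and let $\mathcal C$ be the event that $(\mu_k,\Sigma_k)\to(x^*,0)$.

**Theorem 2 (local threshold).** *Fix any $N\ge2$ and $M\ge1$.*

(i) *Suppose $G\succ0$, and let $\varepsilon>0$. Then $P(\mathcal C)\ge1-\varepsilon$ if $|\mu_0-x^*|^2+\operatorname{tr}\Sigma_0$ is sufficiently small, and $\sum\alpha_k^2$ (plain version) or $\alpha$ (centered version) is sufficiently small.*

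(ii) *If $G$ has a negative eigenvalue, then $P(\mathcal C)=0$ for the plain version. If $G\prec0$, then $P(\mathcal C)=0$ for the centered version as well.*

**Remark 2.** The condition $G\succ0$ reads $M>(1-2/N)\lambda\nu$. For the full family, $\nu$ is the largest eigenvalue of $A^{-1}\Gamma$. For the independent family, $\nu=\max_i\Gamma_{ii}/A_{ii}$. Thus a larger population needs more replications, and for $N=2$ one replication always suffices locally. Noise that does not depend on $x$ has $\Gamma=0$, so benchmarks with such noise cannot reveal the threshold.

**Theorem 3 (rate).** *Consider the centered version with the full family. If $G\succ0$ and $\alpha$ is sufficiently small, then*

$$k\big(|\mu_k-x^*|^2+\operatorname{tr}\Sigma_k\big)\mathbf 1_{\mathcal C}$$

*is bounded in probability. In particular, in the setting of Theorem 1(i), this version satisfies*

$$H(x^*)-\int H\,d\mathcal N(\mu_k,\Sigma_k)=O_P(1/k).$$

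**Remark 3.** The first $k$ iterations use $NMk$ simulation runs, and the order $1/k$ is minimax optimal in $k$. Indeed, for $h=-\frac a2|x|^2+(ax^*+\tau\xi)\cdot x$, each run reveals at most one Gaussian observation with mean $ax^*$. No decreasing stepsize is needed because $\Sigma_k$ plays that role, as in Bayesian online learning (Opper 1998).

## 5. Convergence Analysis

We use three standard results. In the second and third, $\omega$ and $\omega'$ are independent standard Gaussian vectors.

- **Almost supermartingales** (Robbins and Siegmund 1971). Suppose nonnegative adapted variables satisfy $E_kY_{k+1}\le(1+a_k)Y_k+b_k-c_k$, where $E_k$ is conditional expectation given the past. Then, w.p.1 on $\{\sum(a_k+b_k)<\infty\}$, $Y_k$ has a finite limit and $\sum c_k<\infty$.
- **Gaussian concentration** (Boucheron et al. 2013, Theorem 5.5). If $\phi$ is $\sigma$-Lipschitz, then $Ee^{\phi(\omega)-E\phi}\le e^{\sigma^2/2}$.
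- **Covariance identity** (see Bobkov et al. 2001). If $\phi,\chi$ are continuously differentiable, and they and their gradients are square integrable, then
$$\operatorname{Cov}(\phi,\chi)=\int_0^1E\big[\nabla\phi(r\omega+\sqrt{1-r^2}\,\omega')\cdot\nabla\chi(\omega)\big]\,dr. \tag{5}$$

We write $e=\mu-x^*$. Constants are uniform on $\mathcal D$.

### 5.1. One-Step Estimates

Clipping changes $\alpha_k\hat\Psi$ by at most $8\alpha_k^4|\hat\Psi|^4$. Proposition 1(iv) therefore gives

$$|E_k(v,W)-\alpha_k\Psi_N|\le C\alpha_k^4t^{2b},\qquad E_k|(v,W)|^2\le C\alpha_k^2t^b. \tag{6}$$

Since $\Sigma_+^{-1}=\Sigma^{-1}-B^{-1}WB^{-1}$, it follows that

$$E_k\Sigma_+^{-1}\preceq(1+C\alpha_k^4t^{2b})\Sigma^{-1}-\alpha_kK_N. \tag{7}$$

**Lemma 1.** *Let $\Phi(\mu,B)$ be twice continuously differentiable, depend on $B$ only through $BB^T$, and satisfy $\Phi(\mu,0)=\bar F(\mu)$. Let $\varphi(v,W)$ be its value at the proposal (4). Then*

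$$E_k\varphi(v,W)\ge\Phi+\alpha_k\nabla\varphi(0)\cdot\Psi_N-C\alpha_k^2\eta^{2b}.$$

**Proof.** We have $\varphi(v,W)=\Phi(\mu+B(I-W)^{-1}v,\ B(I-W)^{-1/2})$. For $|(v,W)|\le1/2$, the argument lies within $C\sqrt t$ of $(\mu,0)$. Since $\Phi$ is even in $B$, its gradient there is $(\nabla\bar F(\mu),0)+O(\sqrt t)$.

Each first or second derivative of the argument is $B$ times a bounded factor. The chain rule gives $|\nabla\varphi|+\|\nabla^2\varphi\|\le C\eta$. By Taylor's theorem and (6), the error is at most $C\alpha_k^2\eta t^b\le C\alpha_k^2\eta^{2b}$. □

The next lemma shows that the covariance cannot shrink fast enough to stop the search prematurely.

**Lemma 2.** *W.p.1 on the event that there are finitely many restarts and $\sum\alpha_k\eta_k^2<\infty$,*

$$\liminf_k\big(|\nabla\bar F(\mu_k)|^2+t_k\big)=0.$$

**Proof.** On this event, $\sum\alpha_k^4t_k^{2b}<\infty$ in both versions. By (7),

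$$E_kp_+\le\big(1+C\alpha_k^4t_k^{2b}+C\alpha_k/p_k\big)p_k.$$

For each $j$, apply the Robbins–Siegmund theorem to $p_k$, set to zero from the first restart after time $j$. If $\sum\alpha_k/p_k$ were finite, then $p_k$ would be bounded, which contradicts $\sum\alpha_k=\infty$. Hence $\sum\alpha_k/p_k=\infty$. Since $\Sigma\succeq I/p$, we have $\eta^2\ge(|\nabla\bar F(\mu)|^2+t)/p$, and the claim follows. □

### 5.2. The Global Threshold

In Lemmas 3 and 4, $H$ is $a$-strongly concave and

$$\delta=\lambda a-s^2=\lambda\big(a-\lambda\tau^2/M\big)>0.$$

The key estimate compares the contraction due to curvature with the expansion due to shared noise.

**Lemma 3.** *On $\mathcal D$,*

$$|u_\infty|^2-\operatorname{tr}U_\infty\ge\frac{\delta\,t}{1+\ell R}. \tag{8}$$

*Consequently, $|\Psi_\infty|\ge c_0\eta$ for some $c_0>0$.*

**Proof.** Let $g_\omega$ be the density proportional to $e^Ff$. Let $\tilde E$ denote expectation when $\omega$ is drawn first and $X=\mu+BZ$ is then drawn from $g_\omega$. Put $\bar x=\tilde EX$ and $Y=X-\bar x=B(Z-u_\infty)$. Integration by parts in $z$ gives

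$$\tilde E[\nabla F(X)\cdot Y]=\tilde E[Z\cdot(Z-u_\infty)]-n=\operatorname{tr}U_\infty-|u_\infty|^2. \tag{9}$$

Split the left side as

$$\tilde E[\nabla\bar F(X)\cdot Y]+\int\operatorname{Cov}_\omega\big(\nabla F(x)\cdot(x-\bar x),\ g_\omega(x)\big)\,dx.$$

Since $\tilde EY=0$, strong concavity bounds the first term by $-\lambda a\tilde E|Y|^2$.

In the second term, $\nabla F(x)\cdot(x-\bar x)$ is $s|x-\bar x|$-Lipschitz in $\omega$. Also,

$$\nabla_\omega g_\omega(x)=g_\omega(x)\zeta(x),\qquad\zeta(x)=\nabla_\omega F(x)-\langle\nabla_\omega F\rangle_\infty.$$

For fixed $x$, Jensen's inequality gives $g_\omega(x)\le f(x)\exp(F(x)-\int Ff)$, which grows at most exponentially in $|\omega|$. By (3), $\zeta(x)$ has all moments. So (5) applies, and it bounds the second term by $s\tilde E[|Y||\zeta(X)|]$. Because the mean minimizes mean square distance, for each $\omega$ we have

$$\langle|\zeta|^2\rangle_\infty\le\big\langle|\nabla_\omega F(X)-\nabla_\omega F(\bar x)|^2\big\rangle_\infty\le s^2\langle|Y|^2\rangle_\infty.$$

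By the Cauchy–Schwarz inequality, the second term is at most $s^2\tilde E|Y|^2$. Thus (9) is at most $-\delta\tilde E|Y|^2$.

It remains to bound $\tilde E|Y|^2$ from below. Given $\omega$, the density of $Z$ is proportional to $e^{-\phi}$, where $\phi(z)=|z|^2/2-F(\mu+Bz)$. For a unit vector $y$, integration by parts gives

$$\langle y\cdot(Z-u_\infty)\,\partial_y\phi\rangle_\infty=1,\qquad\langle(\partial_y\phi)^2\rangle_\infty=\langle\partial_y^2\phi\rangle_\infty\le1+\ell R.$$

Hence $\langle(y\cdot(Z-u_\infty))^2\rangle_\infty\ge1/(1+\ell R)$. Summing over an eigenbasis of $\Sigma$, with the eigenvalues as weights, gives $\tilde E|Y|^2\ge t/(1+\ell R)$. This proves (8).

Since $u_\infty$ is bounded on $\mathcal D$, (8) implies $t\le C|\Psi_\infty|$. Proposition 1(i) then gives $|B\nabla\bar F(\mu)|\le C|\Psi_\infty|$. □

**Lemma 4.** *For all $(\mu,\Sigma)$, the function $V=\bar F(x^*)-J$ satisfies*

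$$\tfrac12\ln\det(I+\delta\Sigma)+\tfrac\delta2e^T(I+\delta\Sigma)^{-1}e\ \le\ V\ \le\ \tfrac\ell2(|e|^2+t).$$

**Proof.** Jensen's inequality gives $J\ge\int\bar Ff$, which yields the upper bound. The difference $F(x)-F(x^*)$ is $s|x-x^*|$-Lipschitz in $\omega$ and has mean at most $-\lambda a|x-x^*|^2/2$. By Jensen's inequality and Gaussian concentration,

$$-V\le\ln\int E\big[e^{F(x)-F(x^*)}\big]f(x)\,dx\le\ln\int e^{-\delta|x-x^*|^2/2}f(x)\,dx.$$

Evaluating this Gaussian integral gives the lower bound. □

**Proof of Theorem 1.** By Lemma 4, $V\to\infty$ as $|\mu|^2+t\to\infty$. Take $R>|x^*|^2$ so large that $V>V(\mu_0,\Sigma_0)+1$ outside $\mathcal D$. A restart then lowers $V$ by at least one relative to the proposal.

Choose $N_0$ such that $\epsilon_N\le c_0/2$ for all $N\ge N_0$. Proposition 1(ii) and Lemma 3 give

$$\Psi_\infty\cdot\Psi_N\ge|\Psi_\infty|\big(|\Psi_\infty|-\epsilon_N\eta\big)\ge c_0^2\eta^2/2.$$

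Apply Lemma 1 with $\Phi=J$. The proposal tilts the sampling density by $e^{(v,W)\cdot\psi}$, so $\nabla\varphi(0)=\Psi_\infty$. Therefore

$$E_k\big[V_{k+1}+\mathbf 1\{\text{restart at step }k\}\big]\le V_k-c\alpha_k\eta_k^2+C\alpha_k^2\eta_k^{2b}.$$

In the plain version the last term is summable. In the centered version it is absorbed by the preceding term when $\alpha$ is small. In either case, summing expectations shows that the expected number of restarts is finite. By the Robbins–Siegmund theorem, $V_k$ converges and $\sum\alpha_k\eta_k^2<\infty$ w.p.1.

Since $|\nabla\bar F(\mu)|\ge\lambda a|e|$, Lemma 2 and the upper bound in Lemma 4 show that the limit of $V_k$ is zero. The lower bound in Lemma 4 now proves (i).

For (2), we have $G=(a-(1-2/N)\lambda\tau^2/M)I$. Part (ii) therefore follows from Theorem 2(ii), which we prove next. □

### 5.3. The Local Threshold

By Proposition 1(iii),

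$$K_N(x^*,0)=-\lambda(1-1/N)G. \tag{10}$$

A *neighborhood* will mean a set $\mathcal O=\{|e|^2+t\le\varrho\}$. Clipping implies $|e_+|^2+t_+\le C(|e|^2+t)$. So a step from a small neighborhood lands in another small neighborhood and causes no restart.

**Proof of Theorem 2.** (i) By (10), $K_N\preceq-cI$ near $(x^*,0)$. Apply Lemma 1 with $\Phi=\bar F(\mu)-\kappa t$. For a large fixed $\kappa$, Proposition 1(i) gives

$$\begin{aligned}\nabla\varphi(0)\cdot\Psi_N&=B\nabla\bar F\cdot u_N-\kappa\operatorname{tr}(\Sigma K_N\Sigma)\\&\ge\tfrac12|B\nabla\bar F|^2-Ct|B\nabla\bar F|+c\kappa t^2\ \ge\ c'\eta^2.\end{aligned}$$

Let $V'=\bar F(x^*)-\Phi$. Choose $\mathcal O$ so small that, on $\mathcal O$ and one step beyond it, $V'$ is comparable to $|e|^2+t$ and $|\nabla\bar F(\mu)|\ge c|e|$. Until the first exit from $\mathcal O$,

$$E_kV'_{k+1}\le V'_k-c'\alpha_k\eta_k^2+C\alpha_k^2\eta_k^{2b}.$$

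Stop the process at that exit. In the plain version, $V'_k+C\sum_{j\ge k}\alpha_j^2$ is a nonnegative supermartingale. In the centered version with small $\alpha$, so is $V'_k$. By the maximal inequality, the exit probability is at most $\varepsilon$ under the stated smallness conditions. If there is no exit, then $V'_k$ converges and $\sum\alpha_k\eta_k^2<\infty$, and Lemma 2 gives $V'_k\to0$.

(ii) Choose $y$ with $y^TGy<0$. By (10), $y^TK_Ny\ge0$ on a small neighborhood $\mathcal O$. For the plain version, (7) shows that $Y_k=y^T\Sigma_k^{-1}y$ satisfies $E_kY_{k+1}\le(1+C\alpha_k^4)Y_k$ on $\mathcal O$. So for each $j$, $Y_k$ is bounded w.p.1 on the event that the iterates remain in $\mathcal O$ from time $j$ on. On $\mathcal C$, one of these events occurs and $Y_k\to\infty$. Hence $P(\mathcal C)=0$.

For the centered version, use

$$\ln\det\Sigma_+^{-1}-\ln\det\Sigma^{-1}=\ln\det(I-W)\le-\operatorname{tr}W. \tag{11}$$

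If $G\prec0$, then by (6) and (10) the conditional mean of (11) is at most $-c\alpha t+C\alpha^4t^2\le0$ on a small neighborhood. Since $\ln\det\Sigma^{-1}$ is bounded below on $\mathcal D$, the same argument applies. □

### 5.4. The Rate

The difficulty is that the condition number of $\Sigma_k$ is not known to be bounded. We instead control $q=1+e^T\Sigma^{-1}e$, which satisfies $|e|^2+t\le qt$.

**Proof of Theorem 3.** We first derive three drift bounds on a small neighborhood $\mathcal O$. From (4), $t_+^2=t^2+2t\operatorname{tr}(\Sigma W)+O(t^2\|W\|^2)$. By (6) and (10), its conditional mean is at most $t^2-c\alpha t^3+C\alpha^2t^3$. Fix a small $\alpha$, and let constants depend on it. Together with (7), this gives

$$E_kt_+^2\le t^2-ct^3,\qquad E_kp_+\le(1+Ct^2)p+C. \tag{12}$$

With $y=B^{-1}e$, expanding (4) gives

$$q_+=q-y^TWy+2y\cdot v+v^T(I-W)^{-1}v.$$

By (6), $E_kq_+\le(1+Ct^2)q+\alpha(2e\cdot m_N-e^TK_Ne)+Ct$. Proposition 1(iii) gives

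$$2e\cdot m_N-e^TK_Ne=\lambda(1-1/N)\,e^T(G-2A)e+o(|e|^2)+O(|e|\sqrt t).$$

For the full family, $G\preceq A$. After shrinking $\mathcal O$, we obtain

$$E_kq_+\le(1+Ct^2)q-c|e|^2+Ct. \tag{13}$$

Set $X_k=p_k+k$ and $Y_k=q_k^{1-\gamma}X_k^\gamma$, where $0<\gamma\le1/2$. This function of $(q,X)$ is concave, so (12) and (13) give

$$E_kY_{k+1}\le Y_k\Big[1+Ct^2+(1-\gamma)\frac{Ct-c|e|^2}{q}+\frac{C\gamma}{X}\Big].$$

We have $q/X\le(1+|e|^2p)/p\le t+|e|^2$. For small $\gamma$, the terms in $|e|^2$ therefore have a nonpositive sum, and

$$E_kY_{k+1}\le(1+Ct_k^2)Y_k+Ct_kX_k^\gamma. \tag{14}$$

Fix $j\ge1$, and let constants depend on $j$. Clipping makes $p_j$ and $q_j$ bounded. Let $I_k$ be the indicator that iterates $j,\dots,k$ lie in $\mathcal O$. By (12) and Jensen's inequality, $d_k=E[t_k^2I_k]$ satisfies $d_{k+1}\le d_k-cd_k^{3/2}$. Hence

$$E[t_k^2I_k]\le C/k^2. \tag{15}$$

Since $j$ is arbitrary, this shows that $\sum t_k^2<\infty$ w.p.1 on $\mathcal C$.

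Let $I'_k=I_k\mathbf 1\{\sum_{i=j}^kt_i^2\le1\}$. The predictable product $\prod_{i=j}^{k-1}(1+Ct_i^2)$ lies in $[1,e^C]$ when $I'_k=1$. Dividing $X_k$ by this product and summing (12) gives $E[X_kI'_k]\le Ck$. With (15) and the Cauchy–Schwarz inequality, we get $E[t_kX_k^\gamma I'_k]\le Ck^{\gamma-1}$. Treating (14) in the same way gives $E[Y_kI'_k]\le Ck^\gamma$. Since $X_k\ge k$,

$$E[q_k^{1-\gamma}I'_k]\le C.$$

Thus $q_k$ and $kt_k$ are bounded in probability on the event $\{I'_k=1\text{ for all }k\ge j\}$. These events increase with $j$ and cover $\mathcal C$ up to a null set. The first claim follows from $|e|^2+t\le qt$.

In the setting of Theorem 1(i), $A\succeq aI$, and (5) gives $\Gamma\preceq\tau^2I$. So $G\succ0$ and $P(\mathcal C)=1$. The optimality gap is at most $\frac L2(|e|^2+t)$, which proves the second claim. □

## 6. Elite Selection and GASSO-2T

### 6.1. Elite Selection

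Elite selection of less than half the population is known to increase the variance on linear objectives (Ollivier et al. 2017). Under CRN, the sampled objective is nearly linear at small scales even at the optimum of $H$. This prevents collapse.

**Proposition 2.** *Let Assumption 1 hold, and suppose $\nabla_xh(x,\xi)$ has a density for every $x$. In the plain version, replace the weights by $1/N_e$ on the best $N_e$ candidates and zero on the others, where $1\le N_e<N/2$. Then $P(\Sigma_k\to0)=0$ for every $M$.*

**Proof.** Take any sequence in $\mathcal D$ with $B\to0$. Along a subsequence, $\mu\to x$ and $B/\|B\|\to D\ne0$. Then

$$\frac{F(\mu+Bz)-F(\mu)}{\|B\|}\to D\nabla F(x)\cdot z.$$

Since $\nabla F(x)$ has a density, $D\nabla F(x)\ne0$ w.p.1. The ranking therefore converges to the ranking along one direction independent of the $Z_i$.

Let $\zeta$ be standard normal, and let $\chi$ be the distribution function of the $N_e$th largest of $N-1$ independent standard normals. Dominated convergence and integration by parts give

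$$E\sum_iw_i(|Z_i|^2-n)\to c_*=\frac N{N_e}E[(\zeta^2-1)\chi(\zeta)]=\frac N{N_e}E[\zeta\chi'(\zeta)].$$

The density $\chi'(z)$ is proportional to $P(\zeta<z)^{N-1-N_e}P(\zeta>z)^{N_e-1}e^{-z^2/2}$. Since $N_e<N/2$, we have $\chi'(z)>\chi'(-z)$ for $z>0$, so $c_*>0$.

For all small $t$ and large $k$, the conditional mean of (11) is thus at most $-\alpha_kc_*/2+C\alpha_k^4\le0$. When $t$ is small, a restart only lowers $\ln\det\Sigma^{-1}$. The supermartingale argument of Theorem 2(ii) now excludes $\Sigma_k\to0$. □

### 6.2. GASSO-2T

With $M$ fixed, the fast recursions (14) and (15) of Zhou and Bhatnagar (2018) have equilibria $E\int e^Ff$ and $E\int Te^Ff\big/E\int e^Ff$. The associated slow ODE, without projection or regularization, is the natural gradient flow of $J^{\rm 2T}$ in (1). The next result concerns this ODE.

**Proposition 3.** *Let $n=1$, $h(x,\xi)=-\frac a2x^2+\tau(x+d)\xi$ with $\tau>0$ and $d\in\mathbb R$, and $M>\lambda\tau^2/a$. The optimum is $x^*=0$, but along every solution of the slow ODE,*

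$$\mu\to x^\dagger=\frac{\lambda\tau^2d}{aM-\lambda\tau^2}.$$

**Proof.** We have $\ln Ee^{F(x)}=-\frac\delta2(x-x^\dagger)^2+\text{const}$. With $y=\mu-x^\dagger$ and $p=1/\Sigma$, the ODE is

$$\dot y=-\frac{\delta y}{p+\delta},\qquad\dot p=\frac{\delta p}{p+\delta}-\Big(\frac{\delta py}{p+\delta}\Big)^2.$$

Here $|y|$ is nonincreasing and $|\dot p|\le Cp$, so solutions exist for all time with $p>0$. Since $\dot p\le\delta$, the time integral of $1/(p+\delta)$ diverges. Hence $y\to0$. □

The bias is unbounded in $d$, although $a$, $L$, and $\tau$ stay fixed. Algorithm 1 does not depend on $d$, because the common term $\tau d\xi$ cancels from its weights.

### 6.3. Recommendation on Parameter Choice

For smooth problems under CRN with a fixed budget per iteration, these results favor exponential weights that are normalized within the batch and centered. The threshold constrains only the ratio $\lambda/M$. On a strongly concave problem, one replication is enough if $\lambda<a/\tau^2$. If the covariance stops shrinking near a maximum, Theorem 2 suggests lowering $\lambda$ before spending more replications.

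## 7. Conclusion

Common random numbers change the function that GASSO ascends. For smooth strongly concave problems, with exponential weights and the safeguards of Algorithm 1, they make growing sample sizes unnecessary once $M$ exceeds the sharp threshold $\lambda\tau^2/a$. Two questions remain open. The first is whether global convergence holds for every $N\ge2$, as local convergence does. The second is what replaces the threshold for nonsmooth sample paths, such as those of inventory models.

## References

Andrieu C, Chopin N, Fincato E, Gerber M (2024) Gradient-free optimization via integration. arXiv:2408.00888.

Andrieu C, Chopin N, Fincato E, Gerber M (2025) Convergence of a class of gradient-free optimisation schemes when the objective function is noisy, irregular, or both. arXiv:2512.03225.

Blahut RE (1972) Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory* 18(4):460–473.

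Bobkov SG, Götze F, Houdré C (2001) On Gaussian and Bernoulli covariance representations. *Bernoulli* 7(3):439–451.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press, Oxford, UK).

Bull JJ (1987) Evolution of phenotypic variance. *Evolution* 41(2):303–315.

Hu J, Fu MC, Marcus SI (2008) A model reference adaptive search method for stochastic global optimization. *Comm. Inform. Systems* 8(3):245–276.

Kiatsupaibul S, Smith RL, Zabinsky ZB (2018) Single observation adaptive search for continuous simulation optimization. *Oper. Res.* 66(6):1713–1727.

Kleinman NL, Spall JC, Naiman DQ (1999) Simulation-based optimization with stochastic approximation using common random numbers. *Management Sci.* 45(11):1570–1578.

L'Ecuyer P, Yin G (1998) Budget-dependent convergence rate of stochastic approximation. *SIAM J. Optim.* 8(1):217–247.

Ollivier Y, Arnold L, Auger A, Hansen N (2017) Information-geometric optimization algorithms: A unifying picture via invariance principles. *J. Machine Learn. Res.* 18(18):1–65.

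Opper M (1998) A Bayesian approach to on-line learning. Saad D, ed. *On-Line Learning in Neural Networks* (Cambridge University Press, Cambridge, UK), 363–378.

Robbins H, Siegmund D (1971) A convergence theorem for non negative almost supermartingales and some applications. Rustagi JS, ed. *Optimizing Methods in Statistics* (Academic Press, New York), 233–257.

Rose K, Gurewitz E, Fox GC (1990) Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.* 65(8):945–948.

van Erven T, Grünwald PD, Mehta NA, Reid MD, Williamson RC (2015) Fast rates in statistical and online learning. *J. Machine Learn. Res.* 16:1793–1861.

Williams RJ (1992) Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learn.* 8:229–256.

Xu A, Raginsky M (2017) Information-theoretic analysis of generalization capability of learning algorithms. *Adv. Neural Inform. Processing Systems* 30.

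Zhou E, Bhatnagar S (2018) Gradient-based adaptive stochastic search for simulation optimization over continuous space. *INFORMS J. Comput.* 30(1):154–167.

Zhou E, Hu J (2014) Gradient-based adaptive stochastic search for non-differentiable optimization. *IEEE Trans. Automatic Control* 59(7):1818–1832.
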